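\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{stmaryrd}
\usepackage{tikz}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\cur}{\underline{\underline{\tau}}}
\newcommand{\seg}[1]{\llbracket #1\rrbracket}
\newcommand{\eps}{\varepsilon}

\title{Finite and infinite optimal transport paths with non-concave cost functions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
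Capacity constraints lead to cost functions that are subadditive but not concave. This article shows that optimal transport paths between three points can then be infinite graphs. For each $\alpha\in(0,1)$ there is a nonempty $C^4$-open set of convex penalties $p$ with the following property. If a vehicle with load $x$ pays $x^\alpha+p(x)$ per unit length, then for suitable masses and an open set of positions of two sources and one target, every optimal path has infinitely many cycles. The cycles shrink at the universal rate $(3-\sqrt5)/2$. In the other direction, we prove that all optimal paths between finitely atomic measures are finite graphs if the cost $H$ is continuous, strictly increasing, strictly subadditive and locally semiconcave, with $HH''\to-\infty$ at $0$. Finally, for $1/2<\alpha<1$ we construct strictly subadditive costs, within a factor arbitrarily close to $1$ of $x^\alpha$, for which the unique optimal path between three points is dense in a disc.
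\end{abstract}

\maketitle

\section{Introduction}
Optimal transportation asks how to move a supply onto a demand as cheaply as possible. In the Monge-Kantorovich theory \cite{Villani} each particle is charged separately. In ramified transportation \cite{Xia03,BCM} particles share the cost of a common route, and the unknown is a network.

Consider two finitely atomic measures of equal mass in $\R^m$, $m\ge2$,
$$\mathbf a=\sum_i m_i\delta_{x_i},\qquad \mathbf b=\sum_j n_j\delta_{y_j}.$$
We call the points $x_i,y_j$ \emph{terminals}. In the discrete model, a transport path is a finite directed graph $G$ whose edges carry weights $w(e)>0$ obeying Kirchhoff's law, with sources $\mathbf a$ and sinks $\mathbf b$. Given a cost function $H$, one minimizes
$$\M_H(G)=\sum_{e\in E(G)}H(w(e))\,\Ha(e).$$
When $H(x)=x^\alpha$ with $0<\alpha<1$, concavity removes all cycles. Optimal paths are then finite graphs, even when arbitrary rectifiable $1$-currents are allowed to compete \cite{Xia03,Xia04,BCM}.

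A capacity destroys concavity. Continuing \cite{XS}, Sun and Xia \cite{SX} introduced the cost
\begin{equation}\label{eq:hard}
c^\alpha\left(\left\lfloor \frac xc\right\rfloor+\left(\frac xc-\left\lfloor \frac xc\right\rfloor\right)^\alpha\right),
\end{equation}
which is the price of distributing a load $x$ among vehicles of capacity $c$. They studied cycles and line segments in its optimal paths, in particular for two sources and one target. For general subadditive costs, Brancolini and Wirth \cite{BW} proved that optimal currents exist and observed that they may contain loops. This article asks whether an optimal current between finitely many terminals is still a finite graph, that is, whether it solves the discrete problem.

Section 2 collects the tools from geometric measure theory.

In Section 3 we show that the answer is negative when the capacity is enforced by a convex penalty (Theorem \ref{thm:cascade}). For instance, let a load be distributed freely among vehicles, each of which pays
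\begin{equation}\label{eq:explicit}
h(x)=\sqrt x+\frac{27x^2-14x^3+3x^4}{16}.
\end{equation}
For suitable masses and an open set of positions of two sources and one target, every optimal path uses three vehicles that exchange cargo infinitely many times within a finite distance. The phenomenon persists under small $C^4$ perturbations of the penalty, once the total mass is adjusted. The exchanges always accumulate at the rate $(3-\sqrt5)/2$.

In Section 4 we show that the answer is positive, in every dimension, for continuous and strictly increasing costs that are strictly subadditive and satisfy a one-sided condition on $H''$ (Theorem \ref{thm:finite}). This covers every strictly increasing, strictly subadditive cost that is $C^2$ on $(0,\infty)$ and equals $x^\alpha$ near $0$. By Section 3, strict subadditivity cannot be dropped.

In Section 5 we show that the condition on $H''$ cannot be dropped either. With infinitely many capacities, the support of an optimal path between three points can contain a disc (Theorem \ref{thm:disc}). The cost \eqref{eq:hard} itself is not covered by these theorems.

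The closest earlier infinite examples that we know of are of two kinds. Marchese and Massaccesi \cite{MM} found an optimal network with infinitely many branching points, using infinitely many terminals. Allard and Almgren \cite{AA} constructed a stationary network with accumulating vertices. Its weights do not come from an optimal scalar flow, and such accumulation is impossible for integer weights; see also \cite{Bosch}. Our lower bounds use the paired calibrations of Lawlor and Morgan \cite{LM}, applied to a stream function as in \cite{BRW}. The paths of Section 3 resemble Fuller's chattering controls \cite{Fuller} and the inelastic collapse of three particles \cite{MY}. Both analogies guided the construction.

\section{Preliminaries}
We use the notation of \cite{Simon} for currents, and $\seg{\gamma}$ is the current of an oriented curve $\gamma$.

\begin{definition}
A \emph{cost function} is a continuous, strictly increasing, subadditive function $H:[0,\infty)\to[0,\infty)$ with $H(0)=0$. Let $Path(\mathbf a,\mathbf b)$ be the set of real rectifiable $1$-currents $T=\cur(M,\theta,\xi)$, $\theta>0$, of finite mass and compact support, with $\partial T=\mathbf b-\mathbf a$. We call $T$ \emph{optimal} if it minimizes
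$$\M_H(T)=\int_M H(\theta)\,d\Ha$$
in $Path(\mathbf a,\mathbf b)$. We call $T$ a \emph{finite graph} if it is a finite sum of weighted line segments.
\end{definition}

The functional $\M_H$ is subadditive and does not increase under $1$-Lipschitz maps. Projection onto a closed ball strictly contracts lengths outside the ball. Hence optimal paths lie in the convex hull of the terminals, and only competitors in that hull need to be considered. In particular, a problem with three terminals is planar.

Since $H$ is strictly increasing, an optimal path has no nonzero subcurrent without boundary. The decomposition theorem for such currents \cite{Smirnov,PS} gives part (a) below. Part (b) follows from \cite[4.2.25]{Federer}.

\begin{proposition}\label{prop:dec}
Let $T=\cur(M,\theta,\xi)\in Path(\mathbf a,\mathbf b)$.
\begin{itemize}
\item[(a)] If $T$ is optimal, then $T=\int\seg{\gamma}\,d\pi(\gamma)$, without cancellation of mass, for a finite measure $\pi$ on injective Lipschitz curves that join terminals. In particular $\theta(x)=\pi(\{\gamma:x\in\gamma\})$ a.e.\ on $M$, so $\theta$ is bounded.
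\item[(b)] If $\theta$ is integer valued and $\xi\cdot e$ has a positive lower bound for some vector $e$, then $T$ is a sum, without cancellation, of $\M(\partial T)/2$ Lipschitz graphs over the direction $e$, each running from a source to a target.
\end{itemize}
\end{proposition}

\begin{lemma}\label{lem:compact}
Let $h$ be continuous and strictly increasing, with $h(0)=0$ and $h(x)/x\to\infty$ as $x\to0$. Consider sequences $b^n=(b^n_1\ge b^n_2\ge\dots\ge0)$ for which $b^n_1$ and $\sum_ih(b^n_i)$ are bounded. Then a subsequence converges in $\ell^1$ to some $b$, with $\sum_ih(b_i)\le\liminf_n\sum_ih(b_i^n)$.
\end{lemma}

\begin{proof}
We have $h(b^n_k)\le C/k$. Hence $\sum_{i\ge k}b^n_i\le C\sup\{x/h(x):0<h(x)\le C/k\}$, which tends to $0$ uniformly in $n$. Now apply a diagonal argument and Fatou's lemma.
\end{proof}

Next let $m=2$, $\mathbf a=m_1\delta_{x_1}+m_2\delta_{x_2}$ and $\mathbf b=(m_1+m_2)\delta_y$. Suppose that $x_2,x_1,y$ lie in counterclockwise order on the boundary of a compact convex set $X$, and that $T\in Path(\mathbf a,\mathbf b)$ is supported in $X$. Outside $X$, attach three disjoint rays that bring the masses $m_1,m_2$ in from infinity and take $m_1+m_2$ out to infinity. The resulting current has no boundary, so it is the rotated gradient of a function $u\in BV_{loc}(\R^2)$. We normalize $u$ to take the values $0,m_1,m_1+m_2$ on the three outer regions, and call it the \emph{stream function} of $T$. Its derivative has only a jump part. On $M$ we have $u^+-u^-=\theta$, where $u^+$ is the trace on the left of $\xi$.

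\begin{lemma}\label{lem:stream}
Suppose $\M_H(T)<\infty$, and let $f:\R\to\R$ satisfy $|f(s)-f(s')|\le CH(|s-s'|)$. Then the current $T^f=\cur(M,f(u^+)-f(u^-),\xi)$, with signed multiplicity, satisfies
$$\partial T^f=\big(f(m_1)-f(0)\big)(\delta_y-\delta_{x_1})+\big(f(m_1+m_2)-f(m_1)\big)(\delta_y-\delta_{x_2}).$$
In particular, the vector $\int_M(f(u^+)-f(u^-))\,\xi\,d\Ha$ does not depend on $T$.
\end{lemma}

\begin{proof}
Let $f$ first be smooth and Lipschitz. By the chain rule \cite[Theorem 3.96]{AFP}, the rotated gradient of $f(u)$ is $T^f$ plus three weighted rays. It has no boundary, which gives the formula. In general we mollify $f$. This preserves the bound by $CH$, so dominated convergence applies. For the last claim, evaluate $\partial T^f$ on linear functions.
\end{proof}

\section{Transport problem with soft capacity.}

\begin{definition}
A \emph{vehicle cost} is a continuous, strictly increasing function $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$ and $h(x)/x\to\infty$ as $x\to0$. Its \emph{induced cost} is
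\begin{equation}\label{eq:induced}
H(x)=\min\Big\{\sum_ih(b_i):b_i\ge0,\ \sum_ib_i=x\Big\}.
\end{equation}
\end{definition}

The minimum is taken over countable families and is attained by Lemma \ref{lem:compact}. It follows that $H$ is a cost function. The cost \eqref{eq:hard} is given by the same formula with $h(x)=x^\alpha$ for $x\le c$ and $h(x)=\infty$ for $x>c$. We are interested in $h(x)=x^\alpha+p(x)$ with a finite convex penalty $p$.

\begin{assumption}\label{ass:h}
There is a load $c>0$ such that:
\begin{itemize}
\item[(1)] the only minimizer in \eqref{eq:induced} for $x=3c$ consists of three loads equal to $c$;
\item[(2)] $h$ is $C^4$ near $c$, with $h''(c)>0$, $(h^2)'''(c)=0$ and $(h^2)''''(c)>0$.
\end{itemize}
\end{assumption}

Examples are given at the end of the section. Until then we fix such an $h$ and put
$$\kappa=\sqrt{h(c)h''(c)},\qquad \lambda=\frac{3-\sqrt5}{2},\qquad\text{so that }\lambda^2-3\lambda+1=0.$$
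We first prove an inequality for three vehicles with loads $c+\sigma_i$. For small $\sigma,\tau,\phi,\psi$ define
\begin{gather*}
(\sigma_1,\sigma_2,\sigma_3)=(\sigma,\tau-\sigma,-\tau),\qquad(\phi_1,\phi_2,\phi_3)=(\phi,\psi-\phi,-\psi),\\
K(\sigma,\tau,\phi,\psi)=\sum_{i=1}^3\sqrt{h(c+\sigma_i)^2-\phi_i^2}.
\end{gather*}

\begin{lemma}\label{lem:three}
There are $\delta_0>0$ and Lipschitz functions $\phi,\psi$ on $[0,\delta_0]$, both of the form $\kappa\sigma+O(\sigma^3)$, such that
\begin{equation}\label{eq:three}
K(\sigma,\tau,\phi(\sigma),\psi(\tau))\ge3h(c)\qquad\text{for }0\le\sigma,\tau\le\delta_0.
\end{equation}
Call a pair $(\sigma,\tau)\ne(0,0)$ \emph{tight} if equality holds. Then:
\begin{itemize}
\item[(a)] for each $s\in(0,\delta_0]$ there are tight pairs $(s,\tau)$ and $(\sigma,s)$ with $\sigma,\tau<s$;
\item[(b)] $\min(\sigma,\tau)/\max(\sigma,\tau)\to\lambda$ as tight pairs tend to $(0,0)$.
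\end{itemize}
\end{lemma}

\begin{proof}
With $\beta=(h^2)''''(c)/24>0$ we have
$$h(c+\sigma)^2=(h(c)+h'(c)\sigma)^2+\kappa^2\sigma^2+\beta\sigma^4+o(\sigma^4).$$
For $A,B\in[0,1]$ substitute
\begin{equation}\label{eq:AB}
\phi=\kappa\sigma+\frac{\beta}{2\kappa}A\sigma^3,\qquad\psi=\kappa\tau+\frac{\beta}{2\kappa}B\tau^3,
\end{equation}
and put $D=2h(c)(K-3h(c))/\beta$. Expanding the square roots and using $\sum\sigma_i=0$ gives
\begin{equation}\label{eq:D}
D=\sigma^4+(\sigma-\tau)^4+\tau^4-A\sigma^3(2\sigma-\tau)-B\tau^3(2\tau-\sigma)+o(\sigma^4+\tau^4),
\end{equation}
uniformly in $A,B$. Moreover,
\begin{equation}\label{eq:Kphi}
\partial_\phi K=-\frac{\kappa(2\sigma-\tau)}{h(c)}+O(\sigma^2+\tau^2),\qquad
\partial_\psi K=-\frac{\kappa(2\tau-\sigma)}{h(c)}+O(\sigma^2+\tau^2),
\end{equation}
so \eqref{eq:D} may be differentiated in $A$ and $B$. The key point is that for $A=B=8/11$ the polynomial in \eqref{eq:D} equals
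\begin{equation}\label{eq:square}
\frac6{11}\left(\sigma^2-3\sigma\tau+\tau^2\right)^2.
\end{equation}

We absorb the error term by a fixed point argument. Let $I=[1/3,2/5]$, which contains $\lambda$ in its interior. For $\tau=r\sigma$ with $r\in I$,
$$D/\sigma^4=1+(1-r)^4+r^4-A(2-r)+Br^3(1-2r)+o(1).$$
For small $\sigma$ this is strictly decreasing in $A$, positive at $A=0$ and negative at $A=1$. Its zero $A=F(\sigma,r,B)$ is continuous and satisfies $|\partial_BF|\le1/2$. By \eqref{eq:square},
\begin{equation}\label{eq:F}
F\Big(\sigma,r,\frac8{11}\Big)=\frac8{11}+\frac{6(1-3r+r^2)^2}{11(2-r)}+o(1).
\end{equation}
In the same way, for $\sigma=r\tau$ the equation $D=0$ defines $B=G(\tau,r,A)$, with the same properties. By the contraction principle there are continuous $A,B:(0,\delta_0]\to[0,1]$ with
\begin{equation}\label{eq:bellman}
A(s)=\min_{r\in I}F(s,r,B(rs)),\qquad B(s)=\min_{r\in I}G(s,r,A(rs)).
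\end{equation}
Define $\phi,\psi$ by \eqref{eq:AB} with $A=A(\sigma)$ and $B=B(\tau)$.

By \eqref{eq:F} and \eqref{eq:bellman}, the number $e=\limsup_{s\to0}\max(|A(s)-\frac8{11}|,|B(s)-\frac8{11}|)$ satisfies $e\le e/2$. Hence $e=0$, and $D$ now equals \eqref{eq:square} up to $o(\sigma^4+\tau^4)$. This proves (b). After decreasing $\delta_0$, it also gives $D>0$ unless $\min(\sigma,\tau)/\max(\sigma,\tau)$ lies in the interior of $I$. For ratios in $I$, the inequality $D\ge0$ follows from \eqref{eq:bellman}, and a minimizing $r$ gives equality. This proves \eqref{eq:three} and (a).

It remains to prove the Lipschitz bound. Fix a tight pair $(s,\tau)$ with $\tau<s$. For $\sigma$ near $s$, solve $K(\sigma,\tau,\tilde\phi(\sigma),\psi(\tau))=3h(c)$ with $\tilde\phi(s)=\phi(s)$. Since $\partial_\phi K<0$, \eqref{eq:three} gives $\phi\le\tilde\phi$ near $s$. Also $|\tilde\phi'(s)|\le C$, by \eqref{eq:Kphi} and $\partial_\sigma K=O(s)$. A continuous function that is touched from above at every point by a function of slope at most $C$ in absolute value is $C$-Lipschitz. The same argument applies to $\psi$.
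\end{proof}

To a tight pair we attach the three \emph{slopes} $\phi_i/\sqrt{h(c+\sigma_i)^2-\phi_i^2}$. By Lemma \ref{lem:three} they are
\begin{equation}\label{eq:slopes}
\frac{\kappa\sigma}{h(c)}\big((1,\lambda-1,-\lambda)+o(1)\big)\ \text{ if }\tau<\sigma,\qquad
\frac{\kappa\tau}{h(c)}\big((\lambda,1-\lambda,-1)+o(1)\big)\ \text{ if }\sigma<\tau.
\end{equation}
In particular they are distinct when the pair is small. We now extend \eqref{eq:three} to an arbitrary cross section of a transport path.

\begin{lemma}\label{lem:chain}
For every small $\delta>0$ there is a function $q:\R\to\R$ with $q(0)=q(3c)=0$,
$$q(c+\sigma)=\phi(\sigma),\quad q(2c+\sigma)=\psi(\sigma)\quad(0\le\sigma\le\delta),\qquad|q(s)-q(s')|\le\tfrac12H(|s-s'|),$$
and with the following property. Put $\ell(s,s')=\sqrt{H(|s-s'|)^2-(q(s)-q(s'))^2}$. If $w$ is a pure jump function of bounded variation with $w(-\infty)=0$ and $w(\infty)=3c$, then
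$$\sum_z\ell(w(z-),w(z+))\ge3h(c).$$
If equality holds, then $w$ is nondecreasing and one of two cases occurs. Either its values are multiples of $c$, or its values are exactly $0,c+\sigma,2c+\tau,3c$ for a tight pair in $[0,\delta]^2$, and $H=h$ at its three jumps.
\end{lemma}

\begin{proof}
Let $\bar\sigma$ be the point of $[0,\delta]$ nearest to $\sigma$. Put $q(c+\sigma)=\phi(\bar\sigma)$ and $q(2c+\sigma)=\psi(\bar\sigma)$ for $|\sigma|\le c/4$. Put $q=0$ outside $(c/4,11c/4)$, and interpolate affinely elsewhere. Below, $C$ is independent of $\delta$ and $o(1)$ refers to $\delta\to0$. Uniformly in $s,s'$,
\begin{equation}\label{eq:qsmall}
|q(s)-q(s')|\le C\min(|s-s'|,\delta)\le o(1)\,h(|s-s'|).
\end{equation}
Summing over an optimal splitting gives the same bound with $H$.

We first claim that for all small $\sigma,\tau$ of either sign,
\begin{equation}\label{eq:clamp}
K(\sigma,\tau,\phi(\bar\sigma),\psi(\bar\tau))\ge3h(c),\quad\text{strictly unless }(\sigma,\tau)\in[0,\delta]^2.
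\end{equation}
Let $\rho=|\sigma|+|\tau|$ and $d=|\sigma-\bar\sigma|+|\tau-\bar\tau|$. The quantity $W=\sum\sigma_i^2$ is the sum of the squared distances between $0,\sigma,\tau$. Passing to $0,\bar\sigma,\bar\tau$ increases none of these distances. It decreases the largest one, which is at least $\rho/2$, by at least $d/2$. So $W$ drops by at least $\rho d/4$. With the last two arguments of $K$ frozen, $K-h''(c)W/2$ has gradient $O(\rho^2)$ between $(\sigma,\tau)$ and $(\bar\sigma,\bar\tau)$. Thus \eqref{eq:clamp} follows from \eqref{eq:three}.

Now cut each jump of $w$ into consecutive steps $(s_i,s_i')$, whose sizes $b_i$ form an optimal splitting of that jump. Put $q_i=q(s_i')-q(s_i)$ and $\ell_i=\sqrt{h(b_i)^2-q_i^2}$. By the triangle inequality for the vectors $(\ell_i,q_i)$, the value of $\ell$ at a jump is at least the sum of its $\ell_i$. Equality requires these vectors to be parallel.

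Suppose that $\sum\ell_i\le3h(c)$, the sum running over all steps. By \eqref{eq:qsmall}, $\sum h(b_i)\le3h(c)+o(1)$. Also $\sum b_i\ge3c$, and each $b_i<3c$ because $h(3c)>3h(c)$. Lemma \ref{lem:compact} and Assumption \ref{ass:h}(1) show that three steps have size $c+o(1)$, and that the others have total size $r=o(1)$.

The three large steps must be increasing. Taken in order, let the first two end at $c+\sigma$ and $2c+\tau$. The endpoints of the large steps are within $r$ of those of the chain $0,c+\sigma,2c+\tau,3c$. Hence
$$\sum\ell_i\ge K(\sigma,\tau,\phi(\bar\sigma),\psi(\bar\tau))-Cr+\frac12\sum_{\text{small steps}}h(b_i).$$
Since $h(x)/x\to\infty$, \eqref{eq:clamp} forces $r=0$ and $\sum\ell_i=3h(c)$. It also forces $(\sigma,\tau)$ to be $(0,0)$ or a tight pair in $[0,\delta]^2$. A tight pair has distinct slopes, so in the equality case its three steps belong to different jumps.
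\end{proof}

\begin{theorem}\label{thm:cascade}
Let $H$ be induced by a vehicle cost that satisfies Assumption \ref{ass:h}. For every sufficiently small $s>0$ there is a nonempty open set of triples $(x_1,x_2,y)\in(\R^m)^3$ such that the following holds for
$$\mathbf a=(c+s)\delta_{x_1}+(2c-s)\delta_{x_2},\qquad\mathbf b=3c\,\delta_y.$$
Optimal paths exist, and each of them has infinitely many edges and infinitely many cycles. Its vertices of degree four form a sequence $p_1,p_2,\dots$ that converges to a point $p_\infty$ other than the terminals, and
$$\lim_{k\to\infty}\frac{|p_{k+1}-p_\infty|}{|p_k-p_\infty|}=\frac{3-\sqrt5}2.$$
In particular, no finite graph is optimal.
\end{theorem}

\begin{figure}[h]
\centering
\begin{tikzpicture}[x=6cm,y=3.4cm]
\draw (0,0)--(1,0.618)--(1.528,0.6656)--(1.618,0.6667);
\draw (0,1)--(1.382,0.6738)--(1.584,0.6668)--(1.618,0.6667);
\draw (0,1)--(1,0.618)--(1.382,0.6738)--(1.528,0.6656)--(1.584,0.6668);
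\draw[thick] (1.618,0.6667)--(1.95,0.6667);
\node[left] at (0,0) {$x_1$};
\node[left] at (0,1) {$x_2$};
\node[below] at (1,0.618) {$p_1$};
\node[above] at (1.382,0.6738) {$p_2$};
\node[below] at (1.528,0.6656) {$p_3$};
\node[above] at (1.63,0.6667) {$p_\infty$};
\node[right] at (1.95,0.6667) {$y$};
\end{tikzpicture}
\caption{An optimal path of Theorem \ref{thm:cascade}, stretched vertically.}
\end{figure}

\begin{proof}
Fix a small $\delta$ as in Lemma \ref{lem:chain} and let $0<s\le\delta$. We work in the plane with coordinates $(t,z)$, and take $x_1=(0,0)$, $x_2=(0,1)$.

\emph{Step 1: cascades.} By Lemma \ref{lem:three} there are sequences $s=s_0>s_1>\cdots$ such that $(s_k,s_{k+1})$ is tight for even $k$ and $(s_{k+1},s_k)$ is tight for odd $k$. Call this the $k$-th pair. Given such a sequence, we draw three polygonal graphs $z_1(t)\le z_2(t)\le z_3(t)$ that start at $t_0=0$ from the heights $0,1,1$. During phase $k$, which is the interval $[t_k,t_{k+1}]$, they have the slopes and the loads $c+\sigma_i$ of the $k$-th pair.

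An even phase starts with $z_2=z_3$ and a gap $d_k=z_2-z_1>0$. By \eqref{eq:slopes}, $z_2$ separates from $z_3$ and approaches $z_1$. The phase ends when $z_2$ meets $z_1$, at a point $p_{k+1}$. An odd phase is the mirror image, and ends when $z_2$ meets $z_3$. At each meeting the remaining graph keeps its load and its slope, so mass is conserved. From \eqref{eq:slopes},
$$t_{k+1}-t_k=\frac{h(c)\,d_k}{\kappa s_k(2-\lambda+o(1))},\qquad
\frac{d_{k+1}}{d_k}=\frac{1-2\lambda}{2-\lambda}+o(1)=\lambda^2+o(1),\qquad
\frac{s_{k+1}}{s_k}=\lambda+o(1),$$
where $o(1)$ refers to $s_k\to0$. Consecutive durations therefore have ratio $\lambda+o(1)<1/2$. The three graphs reach a common point $p_\infty=(t_\infty,z_\infty)$ with $t_\infty\le t^*$, where $t^*$ is independent of the chosen sequence. We call the resulting current a \emph{cascade}. It contains all the triangles $p_kp_{k+1}p_{k+2}$, and its vertices converge at the stated rate.

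Fix one cascade, choose $L>t^*$, and put $y=(L,z_\infty)$. Let $T_0$ be this cascade followed by the segment from $p_\infty$ to $y$ with weight $3c$.

\emph{Step 2: $T_0$ is optimal.} Let $T\in Path(\mathbf a,\mathbf b)$ have finite cost and support in $X=[0,L]\times[-1,2]$. Let $u$ be its stream function, defined with horizontal rays. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
H(\theta)\ge\ell(u^-,u^+)\,|\xi_1|+(q(u^+)-q(u^-))\,\xi_2\qquad\text{on }M.
\end{equation}
By Lemma \ref{lem:stream}, the integral of the last term is a number $J$ independent of $T$. For a.e.\ $t\in(0,L)$, $u(t,\cdot)$ is a pure jump function from $0$ to $3c$ whose one-sided limits are the traces of $u$ \cite[Theorem 3.108]{AFP}. The coarea formula and Lemma \ref{lem:chain} give
$$\M_H(T)\ge3h(c)L+J.$$
Along each graph of the cascade we have $h(c+\sigma_i)\,\xi=\big(\sqrt{h(c+\sigma_i)^2-\phi_i^2},\,\phi_i\big)$. The pairs are tight and $H\le h$, so $\M_H(T_0)\le3h(c)L+J$.

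\emph{Step 3: every optimal path is a cascade followed by a segment.} Let $T$ be optimal. Then equality holds a.e.\ in \eqref{eq:CS}, so $|\xi_1|\ge1/2$. Equality also holds in Lemma \ref{lem:chain} for a.e.\ $t$, so $\xi_1>0$. Thus almost every $t$ has a \emph{state} $(\sigma,\tau)$, which is either $(0,0)$ or tight.

Take a bounded Lipschitz function $f$ with $f=i$ on $[ic,ic+\delta]$ for $i=0,1,2,3$. Then $T^f$ has positive integer multiplicity on $M$ and boundary $3\delta_y-\delta_{x_1}-2\delta_{x_2}$. By Proposition \ref{prop:dec}(b), $M$ consists of three Lipschitz graphs over $[0,L]$, which we rearrange so that $z_1\le z_2\le z_3$. At a.e.\ time with a tight state the three graphs are distinct, and by \eqref{eq:CS} they have the slopes of that state. Conservation of mass shows that $\sigma$ is constant on any interval where $z_1<z_2$, and that $\tau$ is constant on any interval where $z_2<z_3$.

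Suppose that $z_1<z_2=z_3$ at a time $t_k$, and that $\sigma=s_k>0$ just after $t_k$. This is true for $k=0$. Let $t_{k+1}\le L$ be the next time at which $z_1=z_2$. On $(t_k,t_{k+1})$ the state is tight, so $z_2<z_3$ a.e. On each component of $\{z_2<z_3\}\cap(t_k,t_{k+1})$ the state is constant. There $z_3-z_2$ is affine and vanishes at the left endpoint, so it increases and the component extends to $t_{k+1}$. Hence the only component is the whole interval.

Since $z_2'<z_3'$ on this interval, \eqref{eq:slopes} shows that the state is $(s_k,s_{k+1})$ with $0<s_{k+1}<s_k$. So $[t_k,t_{k+1}]$ is an even phase of a cascade. At $t_{k+1}$ we have $z_1=z_2<z_3$, so $t_{k+1}<L$, and $\tau=s_{k+1}$ just after $t_{k+1}$. The mirror argument now applies. By induction, $T$ follows a cascade up to a time $t_\infty\le t^*<L$. The rest of $T$ is an optimal path between two points, hence a segment.

\emph{Step 4: openness.} Replace $x_1$ by a nearby interior point $x_1'$ of the edge of $T_0$ that starts at $x_1$. This point lies on the corresponding edge of every cascade. The shortened $T_0$ is optimal for the new data. Adding $(c+s)\seg{\overline{x_1x_1'}}$ to any new optimal path gives an optimal path for the old data. So the conclusion holds for $(x_1',x_2,y)$.

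In complex notation, the shape of this triangle is described by $\log\big((x_1'-x_2)/(y-x_2)\big)$. Its derivative in the position of $x_1'$ is nonzero and nearly imaginary. Its derivative in $L$ is nonzero and nearly real. We therefore obtain an open set of shapes. The problem is planar and invariant under similarities, so the theorem follows.
\end{proof}

\begin{example}
Let $h$ be given by \eqref{eq:explicit}. Its polynomial part is convex and increasing on $[0,\infty)$. At $c=1$, the values of $h,h',h'',h''',h''''$ are $2,2,\frac18,-\frac38,\frac{57}{16}$, which gives Assumption \ref{ass:h}(2). Moreover,
$$16\big(h(t^2)-2t^2\big)=t(t-1)^2\big[4(t^2-2)^2+t^3(3t+5)(t-1)\big].$$
The bracket is positive for $t\ge1$, and it exceeds $4-1$ for $0\le t\le1$. Hence $h(x)>2x$ for $x\ne0,1$, which gives Assumption \ref{ass:h}(1).
\end{example}

\begin{example}\label{ex:alpha}
Let $\alpha\in(0,1)$ be arbitrary. The function $g(x)=\sqrt{x^2+\eps(x-1)^2+\eps(x-1)^4}$ is convex. Choose $A<1$ and $\eps>0$ with $A2^{-\alpha}>g(1/2)$. Let $\chi(t)\ge\max(t,0)$ be smooth, convex and nondecreasing, with equality outside a sufficiently small neighborhood of $0$. Put
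$$h(x)=Ax^\alpha\ \text{ for }x\le\tfrac12,\qquad h(x)=Ax^\alpha+\chi\big(g(x)-Ax^\alpha\big)\ \text{ for }x\ge\tfrac12.$$
Then $h=g$ near $1$, and $h(x)>x$ for $x\ne0,1$. So Assumption \ref{ass:h} holds for $h/A=x^\alpha+p(x)$. Here $p$ is smooth and convex, and vanishes for all loads below a threshold.
\end{example}

\begin{remark}
Among the functions $h=x^\alpha+p$ with $p\in C^4$ convex, nondecreasing and $p(0)=0$, Assumption \ref{ass:h} is an open condition. Indeed, let $\tilde p$ be close to $p$ in $C^4([0,4c])$. Then $(\tilde h^2)'''$ has a zero $\tilde c$ near $c$, and (2) holds there. By Lemma \ref{lem:compact}, an optimal splitting of $3\tilde c$ consists of three loads near $c$ and a small remainder. The remainder vanishes, since otherwise it would be cheaper to add it to a large load. The three loads are then equal by strict convexity. Together with Example \ref{ex:alpha}, this gives a nonempty open set of penalties for each $\alpha\in(0,1)$. The total mass $3\tilde c$ depends on the penalty, and we make no claim about other total masses.
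\end{remark}

\section{Finiteness property of optimal transport paths.}
In Theorem \ref{thm:cascade} three vehicles gain nothing by merging in the limit, since $H(3c)=3H(c)$. We now show that, for sufficiently regular costs, infinite paths require such an equality.

\begin{assumption}\label{ass:H}
The cost function $H$ satisfies:
\begin{itemize}
\item[(1)] $H(a+b)<H(a)+H(b)$ for all $a,b>0$;
\item[(2)] on each compact subinterval of $(0,\infty)$, $H(x)-Cx^2$ is concave for some $C$; moreover $H$ is $C^2$ on some interval $(0,2a_0)$, and $H(x)H''(x)\to-\infty$ as $x\to0$.
\end{itemize}
\end{assumption}

We assume this throughout the section, and decrease $a_0$ so that $H''<0$ on $(0,2a_0)$. The function $H$ is locally Lipschitz on $(0,\infty)$. Also $H'(0+)=\infty$: otherwise $H\le Cx$ and $H''\le-1/x$ near $0$, so $H'$ would be unbounded after all.

Let $T=\cur(M,\theta,\xi)$ be optimal and put $V=H(\theta)\Ha\lfloor M$. Deforming $T$ shows that $V$ is stationary:
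\begin{equation}\label{eq:stat}
\int\xi\cdot(DY)\xi\,dV=0\qquad\text{for all $C^1$ vector fields $Y$ that vanish at the terminals.}
\end{equation}
We recall the monotonicity formula \cite[\S17]{Simon}. Take any point as the origin, write $\hat x=x/|x|$, and let $\xi^\perp$ be the part of $\xi$ orthogonal to $\hat x$. As long as $B_r\setminus\{0\}$ contains no terminal, $V(B_r)/r$ is nondecreasing in $r$, and
\begin{equation}\label{eq:mono}
\int_{B_r}\frac{|\xi^\perp|^2}{|x|}\,dV<\infty,\qquad\sum_{M\cap\partial B_r}H(\theta)|\xi\cdot\hat x|=\frac{V(B_r)}r\quad\text{for a.e. }r.
\end{equation}
This also holds at a terminal, because radial fields vanish there. The density $\Theta(x)=\lim_{r\to0}V(B_r(x))/r$ is upper semicontinuous away from the terminals. After removing a null set, we may assume that $\Theta=2H(\theta)$ and $\theta(x)=\pi(\{\gamma:x\in\gamma\})$ everywhere on $M$.

The next lemma describes the tangent cones. For stationary varifolds with density bounded below, the corresponding statement is in \cite{AA}. Here we have no such bound, and we use optimality instead.

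\begin{lemma}\label{lem:cone}
As $r\to0$, the measures $V_r(E)=V(rE)/r$ converge in $\R^m\setminus\{0\}$ to $\sum_{i=1}^NH(a_i)\Ha\lfloor(\R_+\omega_i)$. Here $0\le N<\infty$, $a_i>0$, and the $\omega_i$ are distinct unit vectors.
\end{lemma}

\begin{proof}
Let $F$ be positively $1$-homogeneous and smooth away from $0$, and put
$$J_F(r)=\sum_{M\cap\partial B_r}H(\theta)\operatorname{sgn}(\xi\cdot\hat x)\,\xi\cdot\nabla F.$$
We have $|D^2F(\xi,\xi)|\le C|\xi^\perp|^2/|x|$. So \eqref{eq:stat} with $Y=\zeta(|x|)\nabla F$, together with \eqref{eq:mono}, shows that $J_F$ has bounded variation near $0$. Hence it has an essential limit $J_F(0+)$.

By \eqref{eq:mono} we can choose generic radii $r_j\to0$ with $\sum_{M\cap\partial B_{r_j}}H(\theta)|\xi^\perp|^2\to0$. Consider the measures on the unit sphere
$$\nu_j=\sum_{M\cap\partial B_{r_j}}H(\theta)\delta_{\hat x},\qquad\mu_j=\sum_{M\cap\partial B_{r_j}}\theta\,\delta_{\hat x}.$$
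The mass of $\nu_j$ tends to $\Theta(0)$. Along a subsequence, $\nu_j\to\nu$ and $\mu_j\to\mu$. Since $\operatorname{sgn}(\xi\cdot\hat x)\,\xi\cdot\nabla F=F(\hat x)+O(|\xi^\perp|)$, we get $J_F(0+)=\int F\,d\nu$ for a countable dense family of $F$. By the coarea formula and \eqref{eq:mono}, $V_r$ converges to the cone over $\nu$.

It remains to identify $\nu$. By Lemma \ref{lem:compact}, $\mu=\sum a_i\delta_{\omega_i}$ is purely atomic. By subadditivity, $\nu(\{\omega_i\})\ge H(a_i)$. Let $E$ be a subset of the sphere with $(\mu+\nu)(\partial E)=0$, let $e$ be a unit vector, and let $s>0$. Replace $T\lfloor B_{r_j}$ as follows. Join the points of the slice with direction in $E$ to $sr_je$, and from there to $0$. Join the other points directly to $0$. Optimality gives, in the limit,
$$\nu(E)\le\int_E|\omega-se|\,d\nu(\omega)+sH(\mu(E)).$$
Letting $s\to0$ yields $\int_E\omega\cdot e\,d\nu\le H(\mu(E))$. By approximation this holds for all Borel sets $E$. It follows that $\nu\ll\mu$ and that $\nu=\sum H(a_i)\delta_{\omega_i}$. Taking $E=\{\omega_i,\omega_k\}$ and $e=\omega_i$ gives
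$$H(a_k)\,\omega_i\cdot\omega_k\le H(a_i+a_k)-H(a_i).$$
If there were infinitely many atoms, some $i$ would satisfy $\omega_i\cdot\omega_k\ge1/2$ for infinitely many $k$. Then $H(a_k)\le Ca_k$ with $a_k\to0$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:split}
For $0<\eta<a$ there is $\eps_0>0$ with the following property. If $0\le b_i\le a-\eta$, $0\le c_i\le\eps_0$ and $\sum b_i\ge a-\eps_0$, then
$$\sum_i\big[H(b_i+c_i)-H(c_i)\big]\ge H(a)+\eps_0.$$
\end{lemma}

\begin{proof}
Take counterexamples with $\eps_0\to0$. For fixed small $\beta$, a term with $b_i\le\beta$ is eventually at least $H'(2\beta)b_i$, and any other term is eventually at least $H(\beta)/2$. So, after sorting, a subsequence converges in $\ell^1$. The limit satisfies $0<b_1\le a-\eta$, $\sum b_i\ge a$ and $\sum H(b_i)\le H(a)$. But $\sum H(b_i)\ge H(b_1)+H(a-b_1)>H(a)$.
\end{proof}

We next show that along each ray of a tangent cone, nearly all of the flow follows a single curve. Write $x=(t,x')\in\R\times\R^{m-1}$ and $Z_r=\{|t|<r,\ |x'|<r\}$.

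\begin{lemma}\label{lem:strand}
Let $a>0$, and let $T_j$ be optimal paths with no terminal in $Z_5$. Suppose that $V_j\to H(a)\Ha\lfloor\{x'=0\}$ in $Z_5$, and that $\int_{Z_5}|\xi_j'|^2dV_j\to0$. Then for large $j$ there is a graph $\Gamma_j$ over the $t$-axis, with Lipschitz constant $o(1)$, such that $\theta_j\le o(1)$ a.e.\ in $Z_2\setminus\Gamma_j$.
\end{lemma}

\begin{proof}
We omit the index $j$, and $o(1)$ refers to $j\to\infty$.

\emph{Step 1: entry and exit.} By the coarea formula, choose a generic cylinder $Q=\{t^-<t<t^+,\ |x'|<R\}$ with $Z_2\subset Q\subset Z_3$ and the following properties. On its lateral boundary, $\sum H(\theta)=o(1)$. On each of its two ends, $\sum H(\theta)\le H(a)+o(1)$ and $\sum H(\theta)|x'|=o(1)$.

Join every point of $M\cap\partial Q$ perpendicularly to the axis, and complete this to a competitor for $T\lfloor Q$ along the axis. If $S$ is the sum of $\theta$ over either end, the competitor costs at most $(t^+-t^-)H(S)+o(1)$. Since $V(Q)=(t^+-t^-)H(a)+o(1)$, we get $S\ge a-o(1)$. By Lemma \ref{lem:split}, the two ends contain points $p^\pm$ with $\theta(p^\pm)=a+o(1)$. All other points of $M\cap\partial Q$ then have total weight $o(1)$.

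Apply Proposition \ref{prop:dec}(a). Since $Q$ is generic, almost every curve meets $\partial Q$ only at points of $M$, and crosses there transversally in the direction $\xi$. So the curves that meet $\partial Q$ exactly in $\{p^-,p^+\}$ have measure $b=a+o(1)$. They all run the same way, say from $p^-$ to $p^+$. The other curves that meet $Q$ have measure $o(1)$. Accordingly, in $Q$ we write $T=T'+T''$ and $\theta=\theta'+\theta''$, where
$$\partial T'=b(\delta_{p^+}-\delta_{p^-}),\qquad\theta'\le b,\qquad\theta''\le o(1).$$

\emph{Step 2: the graph.} Let $\Lambda$ be a Lipschitz constant of $H$ on $[a/2,2a]$. Fix $\eta<\min(a,a_0)/2$ so small that $2H(a-\eta)>H(a)$ and $H'(3\eta)\ge4\Lambda$. The closed set $E=\{x\in\overline Q:\Theta(x)\ge2H(a-\eta)\}$ contains $p^\pm$. By monotonicity it lies within $o(1)$ of the axis. We claim that all chords of $E$ have slope $o(1)$.

Use \eqref{eq:stat} with $Y=\chi\,\zeta(x_k)e_k$, $k\ge2$. Here $\chi$ is a fixed cutoff equal to $1$ on $Z_4$, and $\zeta$ is nondecreasing, with $|\zeta|\le2\rho$ and $\zeta'\ge1$ on a given interval of length $2\rho$. This yields
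\begin{equation}\label{eq:tilt}
\int_{B_\rho(x)}|\xi'|^2\,dV\le C\rho\int_{Z_5}|\xi'|\,dV=o(1)\,\rho\qquad(x\in\overline Q,\ \rho<1).
\end{equation}
Suppose that a sequence of chords has slopes bounded away from $0$. Their lengths tend to $0$. Rescale them to unit length, with one endpoint at the origin. By monotonicity, a subsequence of the rescaled measures converges to some $\tilde V$ with $\tilde V(B_r)\le2H(a)r$ for all $r$. By \eqref{eq:tilt} and \eqref{eq:stat}, $\tilde V$ is invariant under translation in $t$. Hence $\tilde V=dt\otimes\tilde\nu$, where $\tilde\nu$ has mass at most $H(a)$. Monotonicity at the two endpoints gives two distinct atoms of $\tilde\nu$, each of mass at least $H(a-\eta)$. This contradicts the choice of $\eta$.

Linear interpolation now extends $E$ to a graph $\Gamma$ from $p^-$ to $p^+$ with Lipschitz constant $o(1)$. In $Q\setminus\Gamma$ we have $\theta<a-\eta$.

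\emph{Step 3: moving the flow onto the graph.} Compare $T$ with $T-T'+b\seg{\Gamma}$. Setting $\theta=0$ off $M$, optimality gives
\begin{equation}\label{eq:move}
\int_{Q\setminus\Gamma}\big[H(\theta)-H(\theta'')\big]\,d\Ha\le\int_\Gamma\big[H(\theta''+b)-H(\theta)\big]\,d\Ha.
\end{equation}
Both integrands are nonnegative. For $t\in(t^-,t^+)$, let $g(t)$ be the sum of the left integrand over the slice at $t$. Let $l(t)$ be the right integrand at the point $x_t$ of $\Gamma$ in that slice. For a.e.\ $t$, the sum of $\theta'$ over the whole slice is at least $b$.

Suppose first that $\theta(x_t)\ge a-\eta$. Then $d=b-\theta'(x_t)\le2\eta$, and $l(t)\le\Lambda d$. Each term of $g(t)$ is at least $H'(3\eta)\min(\theta',2\eta)$, so $g(t)\ge4\Lambda d\ge4l(t)$.

Suppose next that $\theta(x_t)<a-\eta$. Then Lemma \ref{lem:split} applies to the whole slice, with $b_i=\theta'$ and $c_i=\theta''$. It gives $g(t)\ge H(a)-H(\theta(x_t))+\eps_0$, whereas $l(t)\le H(a)-H(\theta(x_t))+o(1)$.

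In both cases $l\le(1-\eps_1)g$, with $\eps_1>0$ independent of $j$. The right side of \eqref{eq:move} is at most $(1+o(1))\int l\,dt$, and the left side is at least $\int g\,dt$. So both sides vanish for large $j$. Thus $\theta=\theta''\le o(1)$ a.e.\ in $Q\setminus\Gamma$.
\end{proof}

Let $\mathcal C$ be the vector space of functions $\varphi$ on $M$, up to null sets, such that $\varphi/\theta$ is bounded and $\partial\cur(M,\varphi,\xi)=0$. These are the multiples of the cycles on $T$, in the terminology of \cite{SX}.

\begin{lemma}\label{lem:hardy}
Let $\eps>0$. Every point is the center of an open ball $B$ such that
$$\int_{B\cap\{\theta\ge a_0\}}\varphi^2\,d\Ha\le\eps\int_{B\cap M\cap\{\theta<a_0\}}|H''(\theta)|\,\varphi^2\,d\Ha$$
for all $\varphi$ in a subspace of $\mathcal C$ of finite codimension.
\end{lemma}

\begin{proof}
Take the point as the origin, and let $\omega_1,\dots,\omega_N$ be as in Lemma \ref{lem:cone}. Choose narrow disjoint cones $U_i$ about the $\omega_i$. Choose smooth $0$-homogeneous functions $\chi_i$ with values in $[0,1]$, equal to $1$ on $U_i$ and to $0$ on the other cones.

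Let $0<\eta<a_0$. By monotonicity and Lemma \ref{lem:cone}, the set $\{\theta\ge\eta\}\cap B_r\setminus\{0\}$ lies in $\bigcup U_i$ for small $r$, and its directions approach the $\omega_i$ as $r\to0$. Apply Lemma \ref{lem:strand} to the rescalings of $T$ about $s\omega_i$, at a scale that is a small fixed multiple of $s$, as $s\to0$. Its hypothesis on $\xi'$ follows from \eqref{eq:mono}. We obtain $r>0$ such that, for a.e.\ $s<r$, the set $\{\theta\ge\eta\}\cap U_i\cap\partial B_s$ has at most one point $x_i(s)$. Moreover $|\xi\cdot\hat x|\ge1/2$ at that point.

Put $S=M\cap B_r\cap\{\theta<\eta\}$ and $w=|H''(\theta)|$ on $S$. By Assumption \ref{ass:H}(2), $1/w\le\eps_\eta H(\theta)$, where $\eps_\eta\to0$ as $\eta\to0$. Below, $C$ is independent of $\eta$. For $\varphi\in\mathcal C$ define the flux
$$g_i(s)=\sum_{M\cap\partial B_s}\chi_i\,\varphi\operatorname{sgn}(\xi\cdot\hat x).$$
Since $\varphi$ defines a cycle, the increment of $g_i$ between two radii is the integral of $\varphi\,\xi\cdot\nabla\chi_i$ over the annulus. Only $S$ contributes to this integral. Impose the $N$ linear conditions $g_i(r-)=0$. By the Cauchy-Schwarz inequality and $V(B_s)\le Cs$,
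$$g_i(s)^2\le C\Big(\int_{S\setminus B_s}\frac{|\varphi|}{|x|}\,d\Ha\Big)^2
\le C\eps_\eta\int_{B_r\setminus B_s}\frac{dV}{|x|^{3/2}}\int_{S\setminus B_s}\frac{w\varphi^2}{|x|^{1/2}}\,d\Ha
\le\frac{C\eps_\eta}{s^{1/2}}\int_{S\setminus B_s}\frac{w\varphi^2}{|x|^{1/2}}\,d\Ha.$$
Similarly, by \eqref{eq:mono},
$$\Big(\sum_{S\cap\partial B_s}|\varphi|\Big)^2\le C\eps_\eta\sum_{S\cap\partial B_s}\frac{w\varphi^2}{|\xi\cdot\hat x|}.$$
Finally $|\varphi(x_i(s))|\le|g_i(s)|+\sum_{S\cap\partial B_s}|\varphi|$. Squaring and integrating over $0<s<r$ gives
$$\int_{B_r\cap\{\theta\ge\eta\}}\varphi^2\,d\Ha\le C\eps_\eta\int_Sw\varphi^2\,d\Ha.$$
It remains to take $\eta$ small.
\end{proof}

\begin{theorem}\label{thm:finite}
If the cost function $H$ satisfies Assumption \ref{ass:H}, then every optimal transport path between finitely atomic measures in $\R^m$ is a finite graph.
\end{theorem}

\begin{proof}
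We first show that $\dim\mathcal C<\infty$. For $\varphi\in\mathcal C$ and small $s$, optimality gives
$$\int_M\big[H(\theta+s\varphi)+H(\theta-s\varphi)-2H(\theta)\big]\,d\Ha\ge0.$$
Divide by $s^2$ and let $s\to0$. Use semiconcavity on $\{\theta\ge a_0\}$, where $\theta$ is bounded, and Fatou's lemma on $\{\theta<a_0\}$. We obtain
\begin{equation}\label{eq:second}
\int_{M\cap\{\theta<a_0\}}|H''(\theta)|\,\varphi^2\,d\Ha\le C_0\int_{\{\theta\ge a_0\}}\varphi^2\,d\Ha<\infty,
\end{equation}
with $C_0>0$ independent of $\varphi$.

Let $N_m$ be the overlap constant in Besicovitch's covering theorem, and take $\eps=1/(2N_mC_0)$ in Lemma \ref{lem:hardy}. The compact support of $T$ is covered by finitely many of the resulting balls, with overlap at most $N_m$. Sum the inequalities of the lemma and use \eqref{eq:second}. On a subspace of finite codimension we get $\int_{\{\theta\ge a_0\}}\varphi^2\le\frac12\int_{\{\theta\ge a_0\}}\varphi^2$. By \eqref{eq:second} again, this subspace is $\{0\}$.

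There are finitely many terminals. So the space $\mathcal D$ of all $\varphi$ with $\varphi/\theta$ bounded, and with boundary a combination of Dirac masses at the terminals, also has finite dimension. With $\pi$ as in Proposition \ref{prop:dec}(a), the $L^1(M)$-valued integral $\int_{\mathcal G}1_\gamma\,d\pi$ lies in $\mathcal D$ for every Borel set $\mathcal G$ of curves. Hence $1_\gamma\in\mathcal D$ for almost every $\gamma$. Distinct indicator functions are at distance $1$ in $L^\infty$, so $\mathcal D$ contains only finitely many of them. Therefore $T=\sum_{i=1}^nw_i\seg{\gamma_i}$ without cancellation, with injective curves $\gamma_i$ and weights $w_i>0$.

All but at most two components of $\gamma_i\setminus\gamma_k$ have both ends on $\gamma_k$. Closing them along $\gamma_k$ gives linearly independent elements of $\mathcal C$, so there are finitely many. Thus $\gamma_i\cap\gamma_k$ is a finite union of points and arcs. It follows that $T$ is a finite sum of arcs with disjoint interiors and constant weights. Each arc is a segment, since otherwise its chord would be cheaper.
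\end{proof}

\begin{remark}
Let $H$ be induced by one of the smooth vehicle costs $h=x^\alpha+p$ of Section 3. Near $0$, $h$ is concave, so $H=h$. When $x$ stays in a compact subset of $(0,\infty)$, the largest load in an optimal splitting of $x$ is bounded below. Varying that load shows that $H$ is locally semiconcave. So $H$ satisfies Assumption \ref{ass:H}(2), and condition (1) cannot be omitted from Theorem \ref{thm:finite}. On the other hand, $H(x)+\eps x^\alpha$ satisfies both conditions for every $\eps>0$. An arbitrarily small discount for sharing a road therefore makes all optimal paths between finitely many terminals finite.
\end{remark}

\section{Transport paths with infinitely many capacities.}
Under the cost \eqref{eq:hard}, full vehicles give no discount to an additional small load, which may therefore choose its own route. This effect appears in the last example of \cite{SX}. We now repeat it at infinitely many scales.

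\begin{theorem}\label{thm:disc}
Let $1/2<\alpha<1$ and $\eps>0$. There is a strictly subadditive cost function $H$ with
$$(1-\eps)x^\alpha\le H(x)\le(1+\eps)x^\alpha\qquad\text{for all }x\ge0,$$
and there are two sources and one target in $\R^2$, such that the optimal path is unique and its support contains an open disc.
\end{theorem}

\begin{proof}
We may assume that $(1+\eps)2^\alpha<2(1-\eps)$. It suffices to obtain the lower bound with $(1-\eps)^3$ in place of $1-\eps$.

\emph{Step 1: the path.} Choose vectors $v^1,v^2$ and $v^3=v^1+v^2$ with $|v^i|=i^\alpha$. They are not parallel, and $v^1\cdot v^2>0$ because $\alpha>1/2$. Let $\mathcal K$ be a closed convex cone of opening less than $\pi/2$ that contains them in its interior. Put $x_i=-v^i/|v^i|$ for $i=1,2$, and $y=v^3/|v^3|$. Let $X$ be the closed unit disc. After a reflection if necessary, the terminals are ordered as in Section 2. For $z$ near $0$ let
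$$Y(z)=\seg{\overline{x_1z}}+2\seg{\overline{x_2z}}+3\seg{\overline{zy}}.$$
Let $v^i(z)$ be the positive multiples of its three edge directions that satisfy $v^1(z)+v^2(z)=v^3(z)$ and $|v^1(z)|=1$.

Let $\delta>0$ be small; $o(1)$ will refer to $\delta\to0$. Choose points $z_k\in B_\delta$, $k\in\mathbb Z$, such that $\{z_k\}_{k\ge1}$ is dense in $B_\delta$ and the vectors $v_k^i=v^i(z_k)$ are pairwise nonparallel. Put $a_k=\delta^k$ and
$$T_0=\sum_{k\ge1}a_kY(z_k).$$
The support of $T_0$ contains $B_\delta$. Its sources have the masses $m_1=\sum_{k\ge1}a_k$ and $m_2=2m_1$.

\emph{Step 2: a calibrating curve.} Let $P\subset[0,\infty)$ be the set of sums $\sum_{k\in\mathbb Z}d_ka_k$ with digits $d_k\in\{0,1,3\}$ that vanish for all sufficiently negative $k$. With $v_k^0=0$, define
$$\Phi\Big(\sum d_ka_k\Big)=\sum a_k^\alpha v_k^{d_k}.$$
Extend $\Phi$ affinely over the gaps of $P$, and by $0$ on $(-\infty,0]$. A \emph{$k$-block} is the interval spanned by the points of $P$ with prescribed digits $d_j$, $j\le k$. Its length is $ba_k$, where $b=3\delta/(1-\delta)$. Up to translation, $\Phi$ is the same on all $k$-blocks.

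Suppose the digits of $s<t$ in $P$ first differ at the index $k$, by the amount $i\in\{1,2,3\}$. Then $t-s=a_k(i+o(1))$ and $\Phi(t)-\Phi(s)=a_k^\alpha(v^i+o(1))$. Hence, with a fixed $c_0>0$,
\begin{gather}
\Phi(t)-\Phi(s)\in\mathcal K\setminus\{0\},\qquad|\Phi(t)-\Phi(s)|\le(1+\eps/2)(t-s)^\alpha,\label{eq:holder}\\
e\cdot(\Phi(t)-\Phi(s))\ge c_0a_k^{\alpha-1}(t-s)\quad\text{if $s,t$ lie in one $(k-1)$-block, $e\in\mathcal K$, $|e|=1$.}\label{eq:speed}
\end{gather}
Both statements extend to all $0\le s<t$ by taking convex combinations, since $x^\alpha$ is concave. Outside the $(k-1)$-blocks we have $|\Phi'|\le Ca_{k-1}^{\alpha-1}=o(1)\,a_k^{\alpha-1}$.

Let $\omega(x)=\sup_s|\Phi(s+x)-\Phi(s)|$, and suppose $0<x\le3a_k$. An interval of length $x$ meets at most one $(k-1)$-block. If it meets none, then by \eqref{eq:speed} its chord is shorter than that of an interval inside a block. If it sticks out of a block, then sliding it into the block lengthens its chord; to see this, apply \eqref{eq:speed} with $e$ the direction of the chord. So the supremum is attained, and only inside $(k-1)$-blocks. By \eqref{eq:holder}, $\omega$ is strictly increasing, and hence it is a cost function.

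We claim that for $i=1,2,3$,
\begin{equation}\label{eq:extremal}
\omega(ia_k)=a_k^\alpha|v_k^i|.
\end{equation}
We also claim that the maximizing intervals are exactly those that join corresponding points of two $k$-blocks in one $(k-1)$-block. Their chords equal $a_k^\alpha v_k^i$.

To check this, rescale so that $a_k=1$ and the $(k-1)$-block is $[0,3+b]$. Its $k$-blocks are $[0,b]$, $[1,1+b]$ and $[3,3+b]$. Consider the chord over $[s,s+i]$.
\begin{itemize}
\item For $i=3$ it always equals $v_k^3$.
\item For $i=1$ it equals $v_k^1$ for $s\in[0,b]$, is affine in $s$ on $[b,1]$, and equals $v^2/2+o(1)$ for $s\ge1$. Here $|v^2|/2=2^{\alpha-1}<1$.
\item For $i=2$ it equals $v_k^2$ for $s\in[1,1+b]$, is affine in $s$ on $[b,1]$, and equals $(v^1+v^3)/2+o(1)$ for $s\le b$. Here $|v^1+v^3|/2\le(1+3^\alpha)/2<2^\alpha$.
\end{itemize}
Both claims now follow from the convexity of the norm.

Let $E=\{ia_k:i=1,2,3,\ k\in\mathbb Z\}$. Then
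\begin{equation}\label{eq:strictE}
\omega(\theta_1+\theta_2)<\omega(\theta_1)+\omega(\theta_2)\qquad\text{for }\theta_1,\theta_2\in E.
\end{equation}
Indeed, equality would split a maximizing chord into two parallel maximizing chords, which forces $\theta_1=\theta_2$. This is excluded by \eqref{eq:holder}, \eqref{eq:extremal} and $(1+\eps)2^\alpha<2(1-\eps)$.

\emph{Step 3: the cost.} We regard $E$ as a list of capacities with prices $\omega$, and define
$$G(x)=\min\Big\{\sum_j\omega(\theta_j)+(1+\eps)w^\alpha:\theta_j\in E,\ w\ge0,\ \sum_j\theta_j+w\ge x\Big\}.$$
The minimum, over finite or countable families, is attained by Lemma \ref{lem:compact}. The function $G$ is nondecreasing and subadditive. It satisfies $G\ge\omega$ and $(1-\eps)x^\alpha\le G(x)\le(1+\eps)x^\alpha$.

Clearly $G=\omega$ on $E$. Conversely, suppose that $G(x)=\omega(x)>0$. By \eqref{eq:holder} and strict monotonicity, a minimizer has $w=0$ and $\sum\theta_j=x$. By \eqref{eq:strictE} it has only one term. So $x\in E$.

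Let $g_n(t)=t-\frac{\eps t^2}{n(1+t)}$. These functions are increasing and strictly concave. They lie between $(1-\eps)t$ and $t$, and converge to $t$. Put
$$H=\eps\,\omega+(1-\eps)\sum_{n\ge1}2^{-n}\max(\omega,g_n\circ G).$$
Then $H$ is a cost function with $\omega\le H\le G$ and $H(x)\ge(1-\eps)^3x^\alpha$. For $x>0$ we have $H(x)=\omega(x)$ exactly when $x\in E$.

To prove strict subadditivity, let $s,t>0$. If $s+t\notin E$, then for large $n$ the $n$-th maximum at $s+t$ equals $g_n(G(s+t))$. This is less than $g_n(G(s))+g_n(G(t))$. If $s+t\in E$, then
$$H(s+t)=\omega(s+t)\le\omega(s)+\omega(t)\le H(s)+H(t),$$
and by \eqref{eq:strictE} one of the two inequalities is strict.

\emph{Step 4: optimality and uniqueness.} Let $T$ be a competitor of finite cost supported in $X$, with stream function $u$. Then
$$\M_H(T)\ge\int_M\big(\Phi(u^+)-\Phi(u^-)\big)\cdot\xi\,d\Ha,$$
and the right side is independent of $T$ by Lemma \ref{lem:stream}. The stream function of $T_0$ is $\sum_{k\ge1}a_kd_k$, where $d_k\in\{0,1,3\}$ is the stream function of $Y(z_k)$. At almost every point of $Y(z_k)$ only the digit $d_k$ jumps. So equality holds for $T_0$ by \eqref{eq:extremal}, and $T_0$ is optimal.

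If $T$ is optimal, then $\Phi(u^+)-\Phi(u^-)=H(\theta)\xi$ a.e. So at almost every point $\theta=ia_k$ for some $i$ and $k$, the vector $\xi$ has the direction of $v_k^i$, and $[u^-,u^+]$ is a maximizing interval as described after \eqref{eq:extremal}.

Let $f_k^1$ and $f_k^2$ be the indicator functions of $\{d_k\ge1\}$ and $\{d_k=3\}$ on $P$, extended in the same way as $\Phi$. They are bounded and Lipschitz. For $i=1,2$, the function $f_k^i(u)$ jumps by $1$ where $\theta\in\{ia_k,3a_k\}$, and does not jump elsewhere on $M$. Hence $T=\sum_ka_k(T^{f_k^1}+2T^{f_k^2})$. By Lemma \ref{lem:stream} and Proposition \ref{prop:dec}(b), $T^{f_k^i}$ vanishes for $k\le0$. For $k\ge1$ it is a Lipschitz graph $\gamma^i$ over the direction $v^3$, running from $x_i$ to $y$.

Wherever $\gamma^1$ and $\gamma^2$ are apart, they are straight, with the nonparallel directions $v_k^1$ and $v_k^2$. So they first meet at $z_k$. They cannot separate afterwards, because they would never meet again. Their common part has the direction $v_k^3$. Thus $\seg{\gamma^1}+2\seg{\gamma^2}=Y(z_k)$ for every $k\ge1$, and $T=T_0$.
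\end{proof}

\end{document}
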